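\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{Sample paths and peak content of infinite server queues with Markov switching and fat tailed service times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $k$ initially empty infinite server queues on the time interval $[0,1]$. Batches arrive at Poisson rate $\lambda_n\to\infty$, and their bounded sizes, not all zero, switch at a fixed Markov rate. Service times are divided by $n$ and have asymptotically independent tails equivalent to $t^{-\alpha}$, $\alpha\in(0,1)$. For $\lambda_n=\lambda n^\gamma$ with $\gamma\ge\alpha$, Rabehasaina found the limit law at a single time. We obtain process limits in all three regimes of $\rho_n=\lambda_nn^{-\alpha}$. If $\rho_n\to\infty$, the law of large numbers is uniform if and only if $\rho_n\gg\log\log n$, and the functional central limit theorem holds if and only if $\rho_n\gg(\log\log n)^2$. If $\rho_n$ has a finite positive limit, the paths converge in every $L^p$, $p<\infty$, but not in the Skorokhod space. Their peak is of order $\log\log n$, and we identify its subsequential limit laws. If $\rho_n\to0$, the integrated content has a switched stable limit. For $\lambda_n=\lambda n^\gamma$ with $\gamma<\alpha$, occupation times converge to iterated stable subordinators and the peak has an explicit limit law, with a phase transition at each $\gamma=(\alpha-\alpha^m)/(1-\alpha^m)$, $m\ge2$.
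\end{abstract}

\section{Introduction and notation}
\subsection{Model and related work}
In an infinite server queue nobody waits, so the content at time $t$ is the number of service intervals covering $t$. We work with the multivariate version studied by Rabehasaina \cite{R}. Let $(X_i)_{i\ge0}$ be a Markov chain on ${\cal S}=\{0,\ldots,K\}^k$ with a fixed initial state. At the $i$th jump time $T_i$ of a Poisson process $N$, a batch of $X_{ij}$ customers enters queue $j$ and stays there for a time $\ell_{ij}\ge0$. The vectors $\ell_i=(\ell_{i1},\ldots,\ell_{ik})$ are iid, and $N$, $(X_i)$, $(\ell_i)$ are independent. The number of customers and the number of (possibly empty) batches in queue $j$ are
\[
Z_j(t)=\sum_{i\ge1}X_{ij}\one_{[T_i\le t<T_i+\ell_{ij}]},\qquad B_j(t)=\sum_{i\ge1}\one_{[T_i\le t<T_i+\ell_{ij}]}.
\]
In insurance, $Z_j(t)$ counts the unreported claims of branch $j$. In queueing, its peak over a period is the number of servers actually needed.

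Under the rescaling recalled below, the main result of \cite{R}, its Theorem 2, gives the limit law of $(Z(t),X_{N_t})$ at one fixed $t$ in a fast and in an equilibrium regime. In the slow regime \cite{R} obtains two moments and leaves the distributional question open.

The closest results on paths concern queues without switching. Resnick and Rootz\'en \cite{RR} proved a functional central limit theorem for the $M/G/\infty$ queue with infinite mean service times, which corresponds to $\lambda_n=\lambda n$ below. Mikosch and Resnick \cite{MR} and Iksanov, Jedidi and Bouzeffour \cite{IJB} treated renewal arrivals. Our Gaussian limit is a switched version of theirs, and we use their grid argument for tightness. For tail indices in $(1,2)$, a stable limit for the integrated content under slow growth is due to \cite{MRRS}. Gaussian limits for Markov modulated queues with finite mean service times are given in \cite{BKMT,BDM}. To our knowledge, the exact conditions for functional convergence, the laws of the peak and the iterated limits obtained here are new even for one queue without switching.

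Some of the limiting objects are classical. The equilibrium limit is built from the random intervals of Mandelbrot \cite{M} and Shepp \cite{S}. Our doubly exponential estimates follow the pattern found by Davies \cite{D} for branching processes with infinite mean. Compositions of stable subordinators also describe Neveu's branching process \cite{BLG}.

We write $|D|$ for Lebesgue measure and $\|f\|$ for $\sup_{[0,1]}|f|$. ``With high probability'' (whp) means with probability tending to $1$.

\subsection{Rescaling}
Fix $\lambda>0$, a stochastic matrix $P$ on $\cal S$ and a nonnegative random vector $L=(L_1,\ldots,L_k)$. In the $n$th system, with contents $Z^{(n)}$ and $B^{(n)}$,
\begin{itemize}
\item[\bf(S1)] the arrival rate is $\lambda_n\ge\lambda$, with $\lambda_n\to\infty$;
\item[\bf(S2)] the transition matrix is $P_n=I+(\lambda/\lambda_n)(P-I)$;
\item[\bf(S3)] $\ell_i$ is distributed as $L/n$.
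\end{itemize}
We assume that for some $\alpha\in(0,1)$, as $t\to\infty$,
\[
{\bf(H)}\qquad \PP(L_j>t)\sim t^{-\alpha}\ \text{ for all }j,\qquad \PP(L_j>t,\ L_{j'}>t)=o(t^{-\alpha})\ \text{ for }j\ne j'.
\]
These four assumptions are in force throughout. The setting of \cite{R} is the special case where $\lambda_n=\lambda n^\gamma$ and the $L_j$ are independent. The regimes are determined by
\[
\rho_n=\lambda_nn^{-\alpha}.
\]

By thinning, the arrivals split into two independent Poisson streams. \emph{Switching} arrivals have rate $\lambda$ and move the chain according to $P$. \emph{Ordinary} arrivals have rate $\lambda_n-\lambda$ and leave it unchanged. All the systems can thus be built with the same switching times and the same process $Y(t)=X_{N_t}$, a Markov chain with generator $\lambda(P-I)$. We call these data the \emph{environment}.

\emph{Unless otherwise stated, all results hold conditionally on the environment, for almost every realization.} So $Y$ is a fixed step function, and $[0,1]$ contains finitely many switching times, all in $(0,1)$. Unconditional limits, jointly with $Y$, follow by integration.

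\section{Statement of results and organization of paper}
Put
\[
H_j^{(n)}=\|Z_j^{(n)}\|,\quad K_j=\|Y_j\|,\quad \sigma_n=\rho_n^{-1/(1-\alpha)},\quad h_n=\log_{1/\alpha}\Big(1+\frac{\log n}{1+\log^+\sigma_n}\Big).
\]
When $\liminf\rho_n>0$, we simply have $h_n=\log\log n/\log(1/\alpha)+O(1)$. Put also
\[
F_j(t)=\int_0^t\frac{Y_j(u)}{(t-u)^{\alpha}}\,du,\qquad \mu_j^{(n)}(t)=\lambda_n\int_0^tY_j(u)\,\PP(L_j>n(t-u))\,du.
\]
Let $V$ be a continuous centred Gaussian process with independent coordinates and
\[
\EE V_j(s)V_j(t)=\int_0^sY_j(u)^2(t-u)^{-\alpha}du,\qquad s\le t.
\]
For $\rho>0$, let $\Pi_1,\ldots,\Pi_k$ be independent Poisson processes on $(0,\infty)^2$ with intensity $\rho\,du\,\alpha\ell^{-\alpha-1}d\ell$, and let
\[
Z_j^{(\infty)}(t)=\sum_{(u,\ell)\in\Pi_j}Y_j(u)\one_{[u\le t<u+\ell]}.
\]

\begin{theorem}\label{th1}
Assume {\bf(S1)}--{\bf(S3)} and {\bf(H)}.
\begin{itemize}
\item {\bf Fast arrivals.} Let $\rho_n\to\infty$. Then $\mu^{(n)}/\rho_n\to F$ uniformly, the finite dimensional distributions of $(Z^{(n)}-\mu^{(n)})/\sqrt{\rho_n}$ converge to those of $V$, and
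\begin{equation}\label{uniferr}
\|Z_j^{(n)}-\mu_j^{(n)}\|=K_jh_n+O_P(\sqrt{\rho_n}).
\end{equation}
If some $K_j$ is nonzero, then
\begin{align}
Z^{(n)}/\rho_n\to F\text{ uniformly on $[0,1]$ in probability}&\iff \rho_n/\log\log n\to\infty,\label{lln}\\
(Z^{(n)}-\mu^{(n)})/\sqrt{\rho_n}\stackrel{\cal D}\longrightarrow V\text{ in the $J_1$ topology}&\iff\rho_n/(\log\log n)^2\to\infty.\label{clt}
\end{align}
\item {\bf Equilibrium.} Let $\rho_n\to\rho\in(0,\infty)$. Then $Z^{(n)}$ converges in distribution to $Z^{(\infty)}$ in $L^p([0,1];\mathbb R^k)$, $1\le p<\infty$, jointly with its values at finitely many non-switching times.

Let $K_j\ge1$. Then $H_j^{(n)}=K_jh_n+O_P(1)$, so that $(Z^{(n)})$ is not tight for $J_1$ or $M_1$. For $d=0,\ldots,K_j-1$, the limit
\begin{equation}\label{defW}
W_{j,d}=-\lim_{m\to\infty}\alpha^m\log\big|\{t\in[0,1]:\ Y_j(t)=K_j,\ Z_j^{(\infty)}(t)\ge mK_j+d\}\big|
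\end{equation}
exists in $(0,\infty)$ almost surely. Let $w>0$ not be an atom of $W_{j,d}$. Along any subsequence on which integers $m_n$ satisfy $\alpha^{m_n}\log n\to w$,
\begin{equation}\label{peakeq}
\PP\big(H_j^{(n)}\ge m_nK_j+d\big)\longrightarrow\PP(W_{j,d}\le w).
\end{equation}
\end{itemize}
\end{theorem}

For the slow regime, let $S_{j,m}$, $1\le j\le k$, $m\ge1$, be independent stable subordinators with Laplace exponent $\Phi(s)=\Gamma(1-\alpha)s^\alpha$. Set
\[
S_j^{[m]}=S_{j,m}\circ\cdots\circ S_{j,1},\qquad a_{n,m}=\rho_n^{(\alpha^{-m}-1)/(1-\alpha)},\qquad p_j=\PP(L_j>0).
\]
Let $e_1,\ldots,e_k$ be the canonical basis of $\mathbb R^k$.

\begin{theorem}[Slow arrivals]\label{th2}
Assume {\bf(S1)}--{\bf(S3)}, {\bf(H)} and $\rho_n\to0$. Then $H_j^{(n)}=K_jh_n+O_P(1)$, and whp $Z_j^{(n)}=Y_jB_j^{(n)}$ on $[0,1]$. Moreover:
\begin{itemize}
\item[(i)] For a non-switching time $t$ and $1\le y\le K$,
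\[
\rho_n^{-1}\PP(Z^{(n)}(t)=ye_j)\longrightarrow\int_0^t\one_{[Y_j(u)=y]}(t-u)^{-\alpha}du.
\]
The nonzero values not of this form have total probability $o(\rho_n)$.
\item[(ii)] Let $M\ge1$ be a fixed integer with $na_{n,M}\to\infty$; this always holds for $M=1$. Jointly in $j\le k$ and $1\le m\le M$, in the sense of finite dimensional distributions,
\[
\frac1{a_{n,m}}\int_0^t\one_{[B_j^{(n)}(u)=m]}du\longrightarrow S_j^{[m]}(t),\qquad
\rho_n^{-1/\alpha}\int_0^tZ_j^{(n)}(u)\,du\longrightarrow\int_0^tY_j\,dS_{j,1}.
\]
\item[(iii)] If in addition $\lambda_na_{n,M}\to c\in[0,\infty)$, then
\[
\big(H_j^{(n)}\big)_{j\le k}\stackrel{\cal D}\longrightarrow\Big(\max\Big\{MK_j,\ (M+1)\max_{u\in\Xi_j}Y_j(u)\Big\}\Big)_{j\le k}.
\]
Here $\max\emptyset=0$, and the $\Xi_j$ are independent Poisson processes on $[0,1]$ with rates
\[
\xi_j=\Gamma(1-\alpha)^{(1-\alpha^M)/(1-\alpha)}(cp_j)^{\alpha^M}.
\]
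\end{itemize}
\end{theorem}

By (i), $Z^{(n)}(t)=0$ whp. No deterministic normalization of $Z^{(n)}(t)$ can therefore have a nondegenerate limit, which settles the question left in \cite{R}. Parts (ii) and (iii) give the limits that replace it. For the scaling of \cite{R}, every $\gamma>0$ is covered.

\begin{cor}\label{cor}
Assume {\bf(S1)}--{\bf(S3)} and {\bf(H)} with $\lambda_n=\lambda n^\gamma$. Put $\gamma_m=(\alpha-\alpha^m)/(1-\alpha^m)$, so that $0=\gamma_1<\gamma_2<\cdots\uparrow\alpha$.
\begin{itemize}
\item If $\gamma>\alpha$, both convergences \eqref{lln} and \eqref{clt} hold. If $\gamma=\alpha$, the equilibrium statements hold with $\rho=\lambda$. These results contain \cite[Theorem 2]{R}.
\item If $\gamma_M<\gamma<\gamma_{M+1}$, then Theorem \ref{th2}(ii) applies and $H_j^{(n)}=MK_j$ whp.
\item If $\gamma=\gamma_{M+1}$ with $M\ge1$, then Theorem \ref{th2}(ii) and (iii) apply, with $c=\lambda^{(\alpha^{-M}-\alpha)/(1-\alpha)}$.
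\end{itemize}
\end{cor}

The proofs in \cite{R} go through a differential equation for the Laplace transform at one time. Ours work with the service intervals and rest on two estimates.
\begin{itemize}
\item Each time spent at a given level is covered by a batch that arrived at the previous level or higher. So if one level is occupied for a time $a$, the next is occupied for a time of order at most $(\rho_na)^{1/\alpha}$.
\item Nested service intervals give a matching lower bound, until their lengths reach $1/n$.
\end{itemize}
Section \ref{prelim} makes these estimates precise. Sections \ref{fast}, \ref{equi} and \ref{slow} treat the three regimes. Section \ref{compute} gives a matrix formula for the limit law of the peak in the slow regime.

\section{Proofs of Theorems \ref{th1}, \ref{th2} and Corollary \ref{cor}}
\subsection{Preliminary results}\label{prelim}
Let $\tilde Z$ and $\tilde B$ be the contributions of the ordinary arrivals. On $[0,1]$, the contribution of the switching batches is bounded by a constant. It vanishes outside the union ${\cal T}_n$ of their service intervals, and $|{\cal T}_n|=O_P(1/n)$. If $\rho_n$ is bounded, then $\lambda_n/n\to0$, so that
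\begin{equation}\label{switch}
\text{whp no ordinary arrival falls in }{\cal T}_n.
\end{equation}

From now on $(T_i,\ell_i)$ runs over the ordinary arrivals only, and we write $\lambda_n$ for their rate $\lambda_n-\lambda$. This multiplies $\rho_n$ and $a_{n,m}$ by $1+o(1)$ and changes $\mu^{(n)}$ and $h_n$ by $O(1)$, so it affects no statement. We often drop the index $n$. Predictability and stopping times refer to the filtration that reveals $\ell_i$ at time $T_i$.

Fix $j$ and let $\nu(x)=\lambda_n\PP(L_j>nx)$. By {\bf(H)} there is $C\ge1$, independent of $n$, such that with $C_1=C/(1-\alpha)$,
\begin{equation}\label{nu}
\nu(x)\le C\rho x^{-\alpha}\ \ (x>0),\qquad \nu(x)\ge C^{-1}\rho x^{-\alpha}\ \ (x\ge1/n),\qquad\int_0^b\nu\le C_1\rho b^{1-\alpha}.
\end{equation}
These bounds also hold for $\Pi_j$, which we regard as the case $n=\infty$. Note that $\rho\sigma^{1-\alpha}=1$. A batch of queue $j$ is called \emph{short} if $\ell_{ij}\le\sigma$, and \emph{long} otherwise. Put $\Sigma_j(D)=\sum_{T_i\in D}\ell_{ij}$.

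\begin{lemm}\label{comp}
Let $D\subset(0,1]$ be predictable, $a,b>0$, and $f\ge0$ measurable. Then
\begin{align}
\EE\Big[\one_{[|D|\le a]}\sum_{T_i\in D}f(\ell_i)\Big]&\le a\lambda_n\EE f(L/n),\label{c1}\\
\EE\Big[\one_{[|D|\le a]}\sum_{T_i\in D}\ell_{ij}\wedge b\Big]&\le C_1\rho ab^{1-\alpha},\label{c2}\\
\PP\big(|D|\le a,\ \Sigma_j(D)>b\big)&\le C_1\rho ab^{-\alpha}.\label{c3}
\end{align}
The last two bounds also hold for $n=\infty$.
\end{lemm}
\begin{proof}
The set $D'=\{t\in D:|D\cap[0,t]|\le a\}$ is predictable, has measure at most $a$, and equals $D$ when $|D|\le a$. The compensation formula on $D'$ gives \eqref{c1} and, with \eqref{nu}, gives \eqref{c2}. If $\Sigma_j(D)>b$, the sum in \eqref{c2} is at least $b$, so \eqref{c3} follows from Markov's inequality.
\end{proof}

\begin{lemm}\label{iter}
For $A,\theta>0$ and integers $r\ge0$, put $b_r^\pm=\sigma\exp\{-A\alpha^{-r}\pm(\theta+r)\}$. There are constants $A_0\ge1$ and $C_2$, depending only on $\alpha$ and $C$, such that for $n\le\infty$ each statement below holds outside an event of probability at most $\varepsilon(\theta):=C_2e^{-(1-\alpha)\theta}$.
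\begin{itemize}
\item[(a)] Let $D_0,D_1,\ldots\subset(0,1]$ be predictable. If $|D_0|\le b_0^-$ and $|D_{r+1}|\le\Sigma_j(D_r)$ for all $r$, then $|D_r|\le b_r^-$ for all $r$.
\item[(b)] Let $A\ge\theta+A_0$ and let $\tau$ be a finite stopping time. For every $r$ with $b_r^+\ge1/n$, there are $r$ short batches that arrive in $(\tau,\tau+b_0^+)$ and are all present in queue $j$ throughout a subinterval of it of length $b_r^+$.
\end{itemize}
\end{lemm}
\begin{proof}
We have $\rho\, b_r^\pm(b_{r+1}^\pm)^{-\alpha}=\exp\{\pm[(1-\alpha)(\theta+r)-\alpha]\}$. Part (a) follows by summing \eqref{c3} over $r$, with $D=D_r$, $a=b_r^-$ and $b=b_{r+1}^-$.

For (b), choose $A_0\ge1$ such that $\exp\{1-A_0(\alpha^{-1}-1)\}\le1/2$ and $e^{-\alpha A_0}\le1/(2C^2)$. Then $b_{r+1}^+\le b_r^+/2$ and $b_r^+\le\sigma e^{-A_0}$. As long as $b_{r+1}^+\ge1/n$, \eqref{nu} shows that arrivals with $\ell_{ij}\in(b_{r+1}^+,\sigma]$ have rate at least $\rho(b_{r+1}^+)^{-\alpha}/(2C)$. Let $\tau_0=\tau$, and let $\tau_{r+1}$ be the first such arrival after $\tau_r$. The strong Markov property and the inequality $e^{-x}\le1/x$ give
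\[
\PP(\tau_{r+1}-\tau_r>b_r^+/2)\le4Ce^{\alpha-(1-\alpha)(\theta+r)}.
\]
Outside the union of these events, the intervals $[\tau_r,\tau_r+b_r^+)$ are nested. The batches that arrived at $\tau_1,\ldots,\tau_r$ are then present throughout $[\tau_r,\tau_r+b_r^+)$.
\end{proof}

Let $Z_j^s$ be the contribution of the short ordinary batches. It is small at each fixed time, but its supremum need not be.

\begin{prop}\label{short}
We have $\EE Z_j^s(t)\le KC_1$ for all $t$, and
\[
\|Z_j^s\|=K_jh_n+O_P(1+\log^+\rho_n).
\]
If $\rho_n$ is bounded, then $\|B_j^{(n)}\|\le h_n+O_P(1)$ and $H_j^{(n)}=K_jh_n+O_P(1)$.
\end{prop}
\begin{proof}
The number $B^s(t)$ of short batches present at $t$ is Poisson with mean at most $\int_0^\sigma\nu\le C_1$. This gives the first claim. Put $A_n=1+\log^+\sigma$, so that $A_n\alpha^{-h_n}=A_n+\log n$.

\emph{Upper bound.} Let $E_m=\{t\in(0,1]:B^s(t-)\ge m\}$. If $t\in E_{m+1}$, the latest of the short batches present at $t-$ arrived at a time in $E_m$. Hence
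\begin{equation}\label{cover}
E_{m+1}\subset\bigcup_{T_i\in E_m}(T_i,T_i+\ell_{ij}],\qquad|E_{m+1}|\le\Sigma_j(E_m).
\end{equation}
Take $A=A_n$, so that $b_0^-=(\sigma\wedge1)e^{-1-\theta}$, and let $m_0=\lceil2C_1+1+2\theta+\log^+(1/\sigma)\rceil$. Chernoff's bound gives $\EE|E_m|\le e^{2C_1-m}$, so $\PP(|E_{m_0}|>b_0^-)\le e^{-\theta}$.

For $r=\lceil h_n\rceil$ we have $A\alpha^{-r}\ge\log^+(n\sigma)$. Since $\lambda_n\sigma=(n\sigma)^\alpha$, this gives $\lambda_nb_r^-\le e^{-\theta}$. Apply Lemma \ref{iter}(a), and then \eqref{c1} with $f=1$. With probability at least $1-2e^{-\theta}-\varepsilon(\theta)$, no arrival falls in $E_{m_0+r}$, and then $\|B^s\|\le m_0+r$. As $\theta$ is arbitrary, $\|B^s\|\le h_n+O_P(1+\log^+\rho_n)$. Finally $Z_j^s\le K_jB^s$.

\emph{Lower bound.} If $\sigma<n^{-1/2}$, then $h_n=O(\log\rho_n)$ and there is nothing to prove. Otherwise $\log(n\sigma)\ge(A_n+\log n)/4$ for $n\ge3$. Choose a nonempty interval $[\tau,\tau')\subset[0,1]$ on which $Y_j=K_j$. Take $A=\kappa A_n$, where $\kappa\ge\theta+A_0$ and $e^{\theta-\kappa}\le\tau'-\tau$. Then $b_0^+\le\tau'-\tau$, and $b_r^+\ge1/n$ for $r\le h_n-\log_{1/\alpha}(4\kappa)$. By Lemma \ref{iter}(b), with probability at least $1-\varepsilon(\theta)$,
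\[
\|Z_j^s\|\ge K_j\big(h_n-\log_{1/\alpha}(4\kappa)-1\big).
\]

The number of long batches arriving in $[0,1]$ has mean $\nu(\sigma)\le C/\sigma$. This is bounded when $\rho_n$ is, which proves the last claims.
\end{proof}

\subsection{Case $\rho_n\to\infty$: Fast arriving customers}\label{fast}
{\bf Step 1: Finite dimensional distributions.} By \eqref{nu} and dominated convergence,
\[
\|\mu_j^{(n)}/\rho_n-F_j\|\le K\int_0^1|n^\alpha\PP(L_j>nv)-v^{-\alpha}|\,dv\longrightarrow0.
\]
For $s\le t$, Campbell's formula gives
\[
\rho_n^{-1}{\rm Cov}(\tilde Z_j(s),\tilde Z_{j'}(t))=\int_0^sY_j(u)Y_{j'}(u)\,n^\alpha\PP\big(L_j>n(s-u),\,L_{j'}>n(t-u)\big)\,du.
\]
The integrand is at most $K^2C(s-u)^{-\alpha}$, so by {\bf(H)} the integral tends to $\EE V_j(s)V_{j'}(t)$. A linear combination of values of $(\tilde Z-\mu^{(n)})/\sqrt{\rho_n}$ is a compensated Poisson integral with convergent variance and an integrand that is uniformly $O(\rho_n^{-1/2})$. Its cumulants of order at least $3$ therefore tend to $0$. This proves the finite dimensional convergence.

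\medskip\noindent
{\bf Step 2: Tightness for the long batches.} Let $Z_j^l=\tilde Z_j-Z_j^s$ and $V_j^{(n)}=(Z_j^l-\EE Z_j^l)/\sqrt{\rho_n}$. Uniformly on $[0,1]$,
\begin{equation}\label{dec}
Z_j^{(n)}-\mu_j^{(n)}=\sqrt{\rho_n}\,V_j^{(n)}+Z_j^s+O(1).
\end{equation}
For $s<t$, the mean number of batches present at exactly one of the times $s,t$ is
\[
\int_0^{t-s}\nu+\int_0^s[\nu(v)-\nu(v+t-s)]\,dv\le2\int_0^{t-s}\nu\le2C_1\rho_n(t-s)^{1-\alpha}.
\]
The $q$th cumulant of $Z_j^l(t)-Z_j^l(s)$ is bounded in absolute value by $K^q$ times this number. Its central moment of order $2p$ is a sum of products of at most $p$ cumulants. Since $\rho_n(t-s)^{1-\alpha}\ge1$ for $t-s\ge\sigma$, there is a constant $c_p$ such that
\[
\EE|V_j^{(n)}(t)-V_j^{(n)}(s)|^{2p}\le c_p(t-s)^{p(1-\alpha)},\qquad t-s\ge\sigma.
\]
Divide $[0,1]$ into $\lfloor1/\sigma\rfloor$ equal cells, whose length lies in $[\sigma,2\sigma]$. The linear interpolation of $V_j^{(n)}$ on this grid satisfies the same bound for all $s<t$, with a larger constant. It vanishes at $0$, so it is tight in $C[0,1]$ by Kolmogorov's criterion with $p(1-\alpha)>1$.

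In each cell, the numbers of arrivals and of departures of long batches are Poisson with mean at most $2\sigma\nu(\sigma)\le2C$. By a union bound, their maximum over the cells is $O_P(\log\rho_n)$. So $V_j^{(n)}$ is within $O_P(\rho_n^{-1/2}\log\rho_n)$ of its interpolation, and it is $C$-tight. Step 1 and the bound $\EE Z_j^s(t)\le KC_1$ identify the limit: $V^{(n)}$ converges to $V$ in the $J_1$ topology.

\medskip\noindent
{\bf Step 3: The two thresholds.} Equation \eqref{dec} and Proposition \ref{short} give \eqref{uniferr}, and \eqref{lln} follows. If $h_n=o(\sqrt{\rho_n})$, then $\|Z_j^s\|=o_P(\sqrt{\rho_n})$, which gives the convergence in \eqref{clt}.

Conversely, assume that convergence. By \eqref{dec}, $Z_j^s/\sqrt{\rho_n}$ is, up to $o(1)$, a difference of two $C$-tight sequences, so it is $C$-tight. It tends to $0$ in probability at each time, hence $\|Z_j^s\|=o_P(\sqrt{\rho_n})$. For $j$ with $K_j\ge1$, Proposition \ref{short} forces $h_n=o(\sqrt{\rho_n})$.\qed

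\subsection{Equilibrium case $\rho_n\to\rho\in(0,\infty)$}\label{equi}
{\bf Step 1: Convergence of the paths.} Fix $\delta>0$ and consider, for each $j$, the points $(T_i,\ell_{ij})$ with $T_i\le1$ and $\ell_{ij}>\delta$. By {\bf(H)}, whp no arrival in $[0,1]$ has two service times above $\delta$. Without such arrivals, these $k$ point processes are independent and Poisson. Their finite intensities converge weakly to those of the $\Pi_j$ on $[0,1]\times(\delta,\infty)$.

We may thus couple the point processes so that, almost surely, the numbers of points are eventually constant and the points converge. The corresponding parts of $\tilde Z$ then converge almost surely, in $L^p$ and at any given time. For $n\le\infty$, the omitted part of $\tilde Z_j(t)$ is at most $K$ times a Poisson variable of mean $O(\delta^{1-\alpha})$. Its $p$th moment tends to $0$ with $\delta$, uniformly in $n$ and $t$. The contribution of the switching batches tends to $0$ in probability, in $L^p$ and at non-switching times. This proves the convergence of $Z^{(n)}$.

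Proposition \ref{short} gives the order of the peak. Since the supremum norm is bounded on $J_1$ and $M_1$ compact sets, tightness fails when $K_j\ge1$.

\medskip\noindent
{\bf Step 2: Construction of $W_{j,d}$.} Put $z_m=mK_j+d$, and let $J$ be the interior of $\{t\in[0,1]:Y_j(t)=K_j\}$. For $n\le\infty$, define the predictable set
\[
D_m=\Big\{t\in J:\ \sum_iY_j(T_i)\one_{[T_i<t\le T_i+\ell_{ij}]}\ge z_m\Big\}.
\]
Let $\Lambda_m$ be the supremum of the lengths of the open subintervals of $J$ throughout which one fixed family of batches, of total size at least $z_m$, is present. Set $\Lambda_m=0$ if there is none. Clearly $\Lambda_m\le|D_m|$. Let $\zeta$ be the largest value of $\tilde Z_j$ at $0$ and at the switching times in $[0,1]$. Its mean is bounded in $n\le\infty$.

Suppose $z_m>\zeta$, $m\ge1$ and $t\in D_m$. Choose finitely many batches counted in the above sum, of total size at least $z_m$, and let $T_i$ be the last of their arrival times. Then $T_i$ lies in the same component of $J$ as $t$. Indeed, otherwise all the chosen batches would be present at the left endpoint of that component, contradicting $z_m>\zeta$. It follows that $T_i\in D_{m-1}$ and $t-T_i\le\ell_{ij}\wedge\Lambda_m$. Hence
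\begin{equation}\label{rec}
|D_m|\le\sum_{T_i\in D_{m-1}}\ell_{ij}\wedge\Lambda_m\qquad\text{if }z_m>\zeta.
\end{equation}
By Lemma \ref{iter}, for each $m$, each implication below holds outside an event of probability at most $\varepsilon(\theta)$:
\begin{align}
z_m>\zeta,\ \ |D_m|\le b_0^-&\ \Longrightarrow\ |D_{m+r}|\le b_r^-\ \text{ for all }r,\label{U}\\
A\ge\theta+A_0,\ \ \Lambda_m>b_0^+&\ \Longrightarrow\ \Lambda_{m+r}\ge b_r^+\ \text{ whenever }b_r^+\ge1/n.\label{L}
\end{align}
For \eqref{L}, let $\tau$ be the first $t$ such that $(t,t+b_0^+)\subset J$ and the batches with $T_i\le t$ and $T_i+\ell_{ij}\ge t+b_0^+$ have total size at least $z_m$. Put $\tau=1$ if there is no such $t$. These times $t$ form a finite union of closed intervals, and membership is known at time $t$, so $\tau$ is a stopping time. The batches supplied by Lemma \ref{iter}(b) arrive in $J$ after $\tau$, and each adds $K_j$ customers.

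Now take $n=\infty$. For each rational $w>0$, use $A=w\alpha^{-m}$ and $\theta=m$, so that
\begin{equation}\label{choice}
b_r^\pm=\sigma\exp\{-w\alpha^{-(m+r)}\pm(m+r)\}.
\end{equation}
By the Borel--Cantelli lemma, almost surely \eqref{U} and \eqref{L} hold for all large $m$. If the upper limit of $-\alpha^m\log|D_m|$ exceeds $w$, then $|D_m|\le b_0^-$ infinitely often, and \eqref{U} shows that the lower limit is at least $w$. In the same way, if the lower limit of $-\alpha^m\log\Lambda_m$ is less than $w$, then \eqref{L} shows that the upper limit is at most $w$. So the limits
\[
W=-\lim\alpha^m\log|D_m|\ \le\ W'=-\lim\alpha^m\log\Lambda_m
\]
exist in $[0,\infty]$, and $W$ is the variable in \eqref{defW}.

Since $Z_j^{(\infty)}$ is integrable, $|D_m|\to0$. Apply \eqref{U} with $A=1$, and let $m\to\infty$ and then $\theta\to\infty$. This gives $W>0$ almost surely. Also $\Lambda_0>0$, because $\Pi_j$ has points with arrival time in $J$. Apply \eqref{L} with $m=0$, and let $A\to\infty$ and then $\theta\to\infty$. This gives $W'<\infty$ almost surely.

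To show that $W=W'$, take rationals $w,w'>0$ and put $a=\exp(-w\alpha^{1-m})$ and $b=\exp(-w'\alpha^{-m})$. By \eqref{c2} and the Borel--Cantelli lemma, almost surely for all large $m$,
\[
|D_{m-1}|\le a\ \Longrightarrow\ \sum_{T_i\in D_{m-1}}\ell_{ij}\wedge b\le m^2ab^{1-\alpha}.
\]
On $\{w<W,\ w'<W'\}$ we eventually have $|D_{m-1}|\le a$ and $\Lambda_m\le b$, so \eqref{rec} yields $W\ge\alpha w+(1-\alpha)w'$. Therefore $W\ge\alpha W+(1-\alpha)W'$, and $W=W'$.

\medskip\noindent
{\bf Step 3: The law of the peak.} Let $\alpha^{m_n}\log n\to w$, so that $m_n=h_n+O(1)$. By \eqref{switch}, the supremum of $Z_j^{(n)}$ on ${\cal T}_n\cap[0,1]$ is $O_P(1)$. At the times where $Y_j<K_j$, Proposition \ref{short} gives
\[
\tilde Z_j\le\zeta+(K_j-1)\|B_j^{(n)}\|\le(K_j-1)h_n+O_P(1).
\]
Thus, whp, $H_j^{(n)}\ge z_{m_n}$ requires an arrival in $D_{m_n-1}$.

Fix $m$ and use \eqref{choice} with some $w_1>w$ in place of $w$. Then $b_{m_n-1-m}^-\le n^{-\alpha w_1/w+o(1)}=o(1/\lambda_n)$. Also $|D_m|$ converges in distribution as $n\to\infty$, because the measure of a level set is $L^1$-continuous on integer valued functions. From \eqref{U} and \eqref{c1},
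\[
\limsup_n\PP(H_j^{(n)}\ge z_{m_n})\le\varepsilon(m)+\sup_n\PP(\zeta\ge z_m)+\PP\big(|D_m^{(\infty)}|\ge\sigma_\infty e^{-w_1\alpha^{-m}-m}\big).
\]
As $m\to\infty$, the upper limit of the right hand side is at most $\PP(W\le w_1)$.

Next use \eqref{choice} with some $w_0\in(0,w)$ and $m$ large. Then $b_{m_n-m}^+\ge n^{-w_0/w+o(1)}\ge1/n$ for large $n$. A finite family of batches witnessing a strict lower bound on $\Lambda_m^{(\infty)}$ still does so after a small perturbation. So \eqref{L} and the coupling of Step 1 give
\[
\liminf_n\PP(H_j^{(n)}\ge z_{m_n})\ge\PP\big(\Lambda_m^{(\infty)}>\sigma_\infty e^{-w_0\alpha^{-m}+m}\big)-\varepsilon(m).
\]
As $m\to\infty$, the lower limit of the right hand side is at least $\PP(W'<w_0)=\PP(W<w_0)$. Letting $w_0\uparrow w$ and $w_1\downarrow w$ proves \eqref{peakeq}.\qed

\subsection{Proof of Theorem \ref{th2}: Slow arriving customers}\label{slow}
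The order of the peak is given by Proposition \ref{short}. At a fixed time, an ordinary batch is present with probability $O(\rho_n)$. Together with \eqref{switch}, this shows that whp the system is empty just before each switching time and each switching batch stays alone in its queue. On this event $Z_j^{(n)}=Y_jB_j^{(n)}$.

For (i), the number of ordinary arrivals present in some queue at time $t$ is Poisson with mean $O(\rho_n)$, so it exceeds $1$ with probability $O(\rho_n^2)$. By {\bf(H)} and dominated convergence, some arrival is present in two queues with probability $o(\rho_n)$. A switching batch is present with probability $O(n^{-\alpha})=o(\rho_n)$. Up to $o(\rho_n)$, the probability of $\{Z^{(n)}(t)=ye_j\}$ therefore equals the mean number of ordinary batches of size $y$ in queue $j$. This mean is $\int_0^t\one_{[Y_j(u)=y]}\nu(t-u)\,du$, and (i) follows.

We turn to (ii) and (iii). Writing $a_m=a_{n,m}$, we have
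\begin{equation}\label{scales}
a_0=1,\qquad a_m^\alpha=\rho_na_{m-1},\qquad a_m/a_{m-1}\to0,\qquad na_1=\lambda_n^{1/\alpha}.
\end{equation}
Fix a finite partition of $(0,1]$ into intervals $I_q=(t_{q-1},t_q]$ whose endpoints include the switching times.

\medskip\noindent
{\bf Step 1: Nested intervals.} Fix $\delta\in(0,1)$. For $1\le m\le M$, say that an arrival has \emph{class} $(j,m)$ if
\[
\delta a_m<\ell_{ij}\le a_m/\delta\qquad\text{and}\qquad\ell_{ij'}\le\delta a_m\ \text{ for all }j'\ne j.
\]
For large $n$ the classes are disjoint, so they form independent Poisson processes. We have $na_m\to\infty$. By {\bf(H)} and \eqref{scales}, for $x\in[\delta,1/\delta]$ the arrivals of class $(j,m)$ with $\ell_{ij}>xa_m$ have rate
\begin{equation}\label{rate}
(x^{-\alpha}-\delta^\alpha+o(1))/a_{m-1}.
\end{equation}

The intervals of generation $(j,0)$ are the $I_q$, and $G_{j,0}=(0,1]$. The intervals of generation $(j,m)$ are the $(T_i,T_i+\ell_{ij}]$ with $i$ of class $(j,m)$ and $T_i\in G_{j,m-1}$. Let $G_{j,m}$ be their union intersected with $G_{j,m-1}$. These sets are predictable.

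Let $\Omega_n$ be the event that, for each $m\le M$, the intervals of generations $(1,m),\ldots,(k,m)$ are pairwise disjoint, and each interval of generation $(j,m)$ lies in one of generation $(j,m-1)$. We check by induction that $\PP(\Omega_n)\to1$ and that each generation has $O_P(1)$ intervals. For $m=1$, the left endpoints form a Poisson process of bounded rate and the lengths tend to $0$, which suffices. For $m\ge2$, condition on the earlier generations and consider an interval of generation $(j,m-1)$. Its length is at most $a_{m-1}/\delta$, so by \eqref{rate} it receives on average $O(1)$ arrivals of class $(j,m)$. The mean number of these within $a_m/\delta$ of its right endpoint is $O(a_m/a_{m-1})$. The same holds for the mean number of pairs within $a_m/\delta$ of each other. Both tend to $0$, which completes the induction.

Put $g_{j,m,q}=|G_{j,m}\cap I_q|/a_m$. On $\Omega_n$, this is the sum of $\ell_{ij}/a_m$ over the arrivals of class $(j,m)$ in $G_{j,m-1}\cap I_q$. Given the earlier generations, these sums are independent over $(j,q)$. By \eqref{rate}, their Laplace transforms at $s\ge0$ are
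\[
\exp\{-g_{j,m-1,q}(\Phi_\delta(s)+o(1))\},\qquad\Phi_\delta(s)=\int_\delta^{1/\delta}(1-e^{-sx})\alpha x^{-\alpha-1}dx,
\]
where the $o(1)$ is deterministic. Moreover $\Phi_\delta\to\Phi$ as $\delta\to0$. The increments of the $S_j^{[m]}$ obey the same recursion with exponent $\Phi$. By induction on $m$, as $n\to\infty$ and then $\delta\to0$,
\begin{equation}\label{array}
(g_{j,m,q})_{j,m,q}\stackrel{\cal D}\longrightarrow\big(S_j^{[m]}(t_q)-S_j^{[m]}(t_{q-1})\big)_{j,m,q}.
\end{equation}

\noindent
{\bf Step 2: The occupation times.} Let $E_{j,m}=\{t\in(0,1]:\tilde B_j(t-)\ge m\}$. This set contains $G_{j,m}$, and \eqref{cover} holds for it by the same argument as before. By \eqref{c3}, \eqref{scales} and induction,
\begin{equation}\label{tight}
|E_{j,m}|=O_P(a_m)\qquad\text{for every fixed }m\ge0.
\end{equation}
Call nonnegative variables $\eta_{n,\delta}$ \emph{negligible} if $\lim_{\delta\to0}\limsup_n\PP(\eta_{n,\delta}>x)=0$ for all $x>0$.

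For $m\le M$, let $U_{j,m}$ be the sum of $\ell_{ij}$ over the arrivals in $E_{j,m-1}$ that are not of class $(j,m)$. Apply Lemma \ref{comp} on the event $\{|E_{j,m-1}|\le\kappa a_{m-1}\}$. The terms with $\ell_{ij}\le\delta a_m$ have total mean at most $C_1\kappa\delta^{1-\alpha}a_m$. Each other term has $\ell_{ij}>a_m/\delta$ or two service times above $\delta a_m$, so the mean number of such terms is at most $\kappa(\delta^\alpha+o(1))$. By \eqref{tight}, $U_{j,m}/a_m$ is negligible.

Let $R_{j,m}=E_{j,m}\setminus G_{j,m}$, so that $R_{j,0}=\emptyset$. On $\Omega_n$, \eqref{cover} gives
\[
|R_{j,m}|\le\Sigma_j(R_{j,m-1})+U_{j,m}.
\]
By \eqref{c3}, for all $x,y>0$,
\[
\PP(\Sigma_j(R_{j,m-1})>xa_m)\le\PP(|R_{j,m-1}|>ya_{m-1})+C_1yx^{-\alpha}.
\]
By induction, $|R_{j,m}|/a_m$ is negligible for $m\le M$. So the array $|E_{j,m}\cap I_q|/a_m$, which does not depend on $\delta$, converges to the limit in \eqref{array}. Since $|E_{j,m+1}|$ and $|{\cal T}_n|$ are $o_P(a_m)$, the first convergence in (ii) follows.

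On $\Omega_n$ we also have $\int_0^1|\tilde B_j-\one_{G_{j,1}}|\le U_{j,1}$. As $Z_j^{(n)}=Y_jB_j^{(n)}$ whp and $Y_j$ is constant inside each $I_q$, the second convergence follows, jointly with the first.

\medskip\noindent
{\bf Step 3: The peak.} Let $\lambda_na_M\to c$, and put $\beta_{j,q}=\max_{I_q}\tilde B_j$. Whp $\tilde B_j$ vanishes at all the $t_q$. In that case $\beta_{j,q}\ge m+1$ if and only if $E_{j,m}\cap I_q$ contains an arrival with $\ell_{ij}>0$.

The limits in \eqref{array} are almost surely positive, so $\beta_{j,q}\ge M$ whp. Since $\lambda_na_{M+1}\to0$, \eqref{tight} and \eqref{c1} give $\beta_{j,q}\le M+1$ whp. It remains to decide between these two values.

By \eqref{c1}, the probability of an arrival in $R_{j,M}$ tends to $0$ as $n\to\infty$ and then $\delta\to0$. An arrival belongs to some class with probability at most $\sum_j\PP(L_j>\delta na_M)\to0$. By \eqref{c1} and \eqref{tight}, whp no such arrival falls in $G_{j,M}$. So only the arrivals in $G_{j,M}$ that belong to no class matter.

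The arrivals with no class are independent of all the sets $G_{j,m}$, and those with $\ell_{ij}>0$ have rate $\lambda_n(p_j+o(1))$. On $\Omega_n$ the sets $G_{j,M}\cap I_q$ are pairwise disjoint. Hence, for any set $\cal A$ of pairs $(j,q)$, \eqref{array} gives
\begin{align*}
\PP\big(\beta_{j,q}=M\text{ for all }(j,q)\in{\cal A}\big)&\longrightarrow\prod_{(j,q)\in\cal A}\EE\exp\big\{-cp_j[S_j^{[M]}(t_q)-S_j^{[M]}(t_{q-1})]\big\}\\
&=\prod_{(j,q)\in\cal A}e^{-\xi_j|I_q|},
\end{align*}
because the $M$th iterate of $\Phi$ at $cp_j$ equals $\xi_j$. The variables $\beta_{j,q}-M$ thus converge jointly to the indicators of $\{\Xi_j\cap I_q\ne\emptyset\}$. Finally $H_j^{(n)}=\max_qY_j(t_{q-1})\beta_{j,q}$ whp, which proves (iii).\qed

\medskip\noindent
{\bf Proof of Corollary \ref{cor}.} Here $\rho_n\sim\lambda n^{\gamma-\alpha}$. The exponent of $n$ in $na_{n,m}$ is $1-(\alpha-\gamma)(\alpha^{-m}-1)/(1-\alpha)$, which has the sign of $\gamma-\gamma_m$. Since $\lambda_na_{n,M}=(na_{n,M+1})^\alpha$, the last two items follow from Theorem \ref{th2}.

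To recover \cite[Theorem 2]{R}, fix $t$, which is almost surely not a switching time, and integrate over the environment. The substitution $u=t-(1-v)^{1/(1-\alpha)}$, $v\in[1-t^{1-\alpha},1]$, turns $(t-u)^{-\alpha}du$ into $dv/(1-\alpha)$. It turns $Y(u)$ into a Markov chain with generator $\frac1{1-\alpha}(1-v)^{\alpha/(1-\alpha)}\lambda(P-I)$. The arrival times of the points of $\Pi_j$ covering $t$ have intensity $\lambda(t-u)^{-\alpha}du$, so they become a Poisson process of rate $\lambda/(1-\alpha)$. Thus $(\lambda F(t),Y(t))$ and $(Z^{(\infty)}(t),Y(t))$ are the two limits in \cite{R}.\qed

\section{A remark on the computation of the limiting law of the peak}\label{compute}
Under the assumptions of Theorem \ref{th2}(iii), the environment can be integrated out explicitly. For $z\in\mathbb N^k$, let ${\cal S}_z=\{x\in{\cal S}:Mx_j\le z_j\text{ for all }j\}$. Let $Q_z$ be the principal submatrix of $\lambda(P-I)$ indexed by ${\cal S}_z$, and put
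\[
v_z(x)=\sum_{j=1}^k\xi_j\one_{[(M+1)x_j>z_j]},\qquad\Delta_z={\rm diag}(v_z(x),\ x\in{\cal S}_z).
\]
Given $Y$, the limiting peak is at most $z$ in every coordinate with probability $\exp\{-\int_0^1v_z(Y(t))\,dt\}$ if $Y$ stays in ${\cal S}_z$, and with probability $0$ otherwise. The Feynman--Kac formula for finite chains gives, without conditioning on the environment,
\[
\PP\big(H_j^{(n)}\le z_j\text{ for all }j,\ Y(1)=y\ \big|\ X_0=x\big)\longrightarrow\big[e^{Q_z-\Delta_z}\big]_{x,y},\qquad x,y\in{\cal S}_z.
\]
For $\lambda_n=\lambda n^\gamma$ and any $\gamma\in(0,\alpha)$, one matrix exponential therefore gives the limiting probability that $z_1,\ldots,z_k$ servers suffice throughout $[0,1]$.

\end{document}
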